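# How many coalitions does KernelSHAP need to safely discard features?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharjee, Frohnapfel and von Luxburg (2025) showed that a feature with a small aggregate KernelSHAP value over the extended distribution can be discarded, up to an error term that depends on the model. We determine when this term can be dropped. For $d$ features and $n$ sampled coalitions shared by all inputs, there is a sharp threshold at $n=\frac43d^2\ln^2d$. Above it, the loss from discarding a feature is at most $O(d)$ times its score, for all models and distributions at once. Below it, down to $n=d^{1+\epsilon}$, no polynomial factor suffices: some classifier on independent bits changes its label whenever a certain feature is flipped, yet that feature's KernelSHAP value has size at most $\exp(-d^{\Omega(1)})$ at every input. For a feature named in advance, the transition occurs at order $d^2\ln d$. Redrawing the coalitions for each input removes the obstruction.

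**Keywords:** Explainable machine learning, Shapley values, KernelSHAP, feature selection, lower bounds, random matrices

## 1 Introduction

Scientists often rank features by their mean absolute SHAP value (Lundberg and Lee, 2017) and ignore those at the bottom. Bhattacharjee et al. (2025) found that this practice is unsound in general. They repaired it by replacing the data distribution $\mu$ with the product $\mu^*$ of its marginals. Their Theorem 12 covers KernelSHAP, which fits a regression to randomly sampled coalitions. For every model with values in $[0,1]$, it bounds the loss from discarding Feature $i$ by

$$d^2\,(\text{aggregate KernelSHAP value of Feature } i+\eta).$$

The term $\eta$ compares the computed score with its large-sample limit. That limit is the exact SHAP score (Charnes et al., 1988), so $\eta$ is an approximation error. It depends on the model, and the user does not observe it. One might hope to remove it. Soundness asks for less than accuracy, and the regression is well conditioned after nearly linearly many samples. This leads to our question:

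> *How many coalitions must KernelSHAP sample before a small score, by itself, shows that a feature can be discarded?*

### 1.1 Our Contributions

In Section 3 we answer this question when one sample of coalitions is used for all inputs, as in the formulation of Bhattacharjee et al. We grant the algorithm exact expectations over $\mu^*$, so our lower bounds owe nothing to dependent features or scarce data. Section 4 treats redrawn coalitions and finite data matrices. Section 5 develops the tools behind the lower bounds. Our main results are:

- **A lower bound for any given feature** (Theorem 4). If $d^{1+\epsilon}\le n\ll d^2\ln d$, the feature can be decisive while its values are $\exp(-d^{\Omega(1)})$ everywhere. The order $d^2\ln d$ is tight.
- **A sharp threshold for all features** (Theorem 5). At $n=\frac43d^2\ln^2d$, the best factor in a guarantee without $\eta$ falls from $\exp(d^{\Omega(1)})$ to $\Theta(d)$.
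- **A remedy** (Proposition 9). With new coalitions for each input, $O(d\ln^2d)$ coalitions per input give the factor $2d$.

### 1.2 Related Work

**Accuracy of KernelSHAP:** Covert and Lee (2021), Musco and Witter (2025) and Chen et al. (2025) bound the error of regression estimators on a game fixed before sampling. Our question concerns all models at once. Uribarri and Matakos (2026) prove lower bounds for computing Shapley values exactly. Soundness is a weaker requirement, and $d$ well-chosen coalitions achieve it (Section 6). Sharing coalitions across inputs is a known way to save computation (Aas et al., 2021).

**SHAP and functional ANOVA:** For independent features, SHAP divides each ANOVA component equally among its features; see Herren et al. (2022). Lemma 3 is the sampled version of this classical fact.

**Hiding features:** Slack et al. (2020) and Bhattacharjee et al. (2025) hide features by changing the model off the data support. Laberge et al. (2023) bias the background sample. Our main examples have $\mu=\mu^*$ and an exact background.

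**Random sums:** Our Fourier second-moment argument is in the tradition of random number partitioning (Karmarkar et al., 1986; Borgs et al., 2001). The strategy of excluding arithmetic structure by counting approximate lattice points comes from Rudelson and Vershynin (2008) and Vershynin (2014).

## 2 Preliminaries

### 2.1 Notation

Put $L=\ln d$, $H=\sum_{s=1}^{d-1}1/s$ and $N=n/(2H)$. We write $\mathbf 1_S$ for the indicator vector of $S\subseteq[d]$ and $P$ for the orthogonal projection onto $\mathbf 1^\perp$. The distance from $x\in\mathbb R$ to the nearest integer is $\|x\|_{\mathbb T}$. Other norms are Euclidean or spectral. Fourier transforms use the kernel $e^{2\pi\mathrm i\theta x}$.

We fix $0<\epsilon\le1/2$ and let $d\to\infty$. The letters $c,C$ denote positive constants, and $\tilde O$ hides powers of $L$. An event holds *with high probability* (w.h.p.) if it fails with probability $o(1)$. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$.

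### 2.2 The KernelSHAP explanation method

For measurable $f:\mathbb R^d\to[0,1]$, let $v_Sf(x)=\mathbb E_{X\sim\mu^*}f(x_S,X_{S^c})$. The Shapley kernel distribution is

$$\Pi(S)=\frac1{2H}\int_0^1p^{|S|-1}(1-p)^{d-|S|-1}\,dp,\qquad 0<|S|<d.\tag{1}$$

It picks the size $s$ with probability $d/(2Hs(d-s))$ and then a uniform set of that size.

**Definition 1 (KernelSHAP).** Let $Z=(S_1,\dots,S_n)\sim\Pi^n$. The vector $\mathcal K^Zf(x)$ is the least-norm minimizer over $\phi\in\mathbb R^d$ of

$$\sum_j\big(v_{S_j}f(x)-v_\emptyset f-\langle\phi,\mathbf 1_{S_j}\rangle\big)^2\quad\text{subject to}\quad\langle\phi,\mathbf 1\rangle=f(x)-v_\emptyset f.$$

The aggregate value of Feature $i$ is $\overline{\mathcal K}{}^Z_i(f)=\mathbb E_{x\sim\mu^*}|\mathcal K_i^Zf(x)|$.

**Definition 2 (Soundness factor).** Let $\mathrm{loss}_i(f)$ be the minimum of $\int(f-g)^2d\mu^*$ over functions $g$ that do not use Feature $i$. The soundness factor $C_i(Z)\in[0,\infty]$ is the smallest number such that

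$$\mathrm{loss}_i(f)\le C_i(Z)\,\overline{\mathcal K}{}^Z_i(f)\quad\text{for all }\mu\text{ and all }f:\mathbb R^d\to[0,1].$$

## 3 Characterization of the Soundness of KernelSHAP

### 3.1 Soundness is decided by eigenvalues

Let $t_j=|S_j|/d$ and $a_j=P\mathbf 1_{S_j}$. Let $Q$ be the pseudoinverse of $A=\sum_ja_ja_j^\top$. For $T\neq\emptyset$, define

$$u=\sum_jt_ja_j,\qquad b(T)=\sum_{j:\,T\subseteq S_j}a_j,\qquad\lambda_i(T)=\frac1d+e_i^\top Q\,(b(T)-u).\tag{2}$$

These numbers are the eigenvalues of $\mathcal K_i^Z$ on mean-zero functions. For exact SHAP, the eigenvalue belonging to $T\ni i$ is $1/|T|$.

**Lemma 3 (Eigenvalues and soundness).**

1. If $\lambda_i(T)\ge\lambda>0$ for all $T\ni i$, then $C_i(Z)\le1/\lambda$.
2. If $\mu$ is uniform on $\{0,1\}^d$ and $f$ is the parity of the bits in $T\ni i$, then $\mathrm{loss}_i(f)=1/4$ and $|\mathcal K_i^Zf(x)|=|\lambda_i(T)|/2$ for all $x\in\{0,1\}^d$.

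**Proof.** Write $\tilde v_S=v_Sf-v_\emptyset f$. Solving the regression gives

$$\mathcal K^Zf=\tilde v_{[d]}\mathbf 1/d+Q\sum_ja_j(\tilde v_{S_j}-t_j\tilde v_{[d]}).$$

Let $f=\sum_Tf_T$ be the orthogonal ANOVA decomposition under $\mu^*$. Since $v_Sf=\sum_{T\subseteq S}f_T$, we get $\mathcal K_i^Zf=\sum_{T\ne\emptyset}\lambda_i(T)f_T$.

The residual $f-v_{[d]\setminus\{i\}}f=\sum_{T\ni i}f_T$ is bounded by $1$ in absolute value, and its second moment is $\mathrm{loss}_i(f)$. Its inner product with $\mathcal K_i^Zf$ gives $\overline{\mathcal K}{}^Z_i(f)\ge\sum_{T\ni i}\lambda_i(T)\,\mathbb Ef_T^2$, which proves Part 1. A parity equals $1/2+f_T$ with $|f_T|=1/2$, which proves Part 2. ∎

### 3.2 Too few coalitions allow any given feature to be hidden

We say that $Z$ **hides** Feature $i$ if, for the uniform distribution on $\{0,1\}^d$, some parity $f$ involving Feature $i$ satisfies

$$|\mathcal K_i^Zf(x)|\le\exp(-d^{\epsilon/40})\quad\text{for every }x\in\{0,1\}^d.$$

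Without Feature $i$, the label of this model cannot be predicted better than by chance. In particular, $C_i(Z)\ge\frac14\exp(d^{\epsilon/40})$.

**Theorem 4 (Threshold for a given feature).** Fix $i$ before sampling.

1. If $n\ge d^{1+\epsilon}$ and $n=o(d^2\ln d)$, then w.h.p. $Z$ hides Feature $i$.
2. If $n/(d^2\ln d)\to\infty$, then w.h.p. $C_i(Z)\le(1+o(1))d$.

### 3.3 All features become safe at a sharp threshold

A user who discards the lowest-scoring features needs the guarantee for every $i$. This costs one more logarithm.

**Theorem 5 (Sharp threshold for soundness).**

1. If $d^{1+\epsilon}\le n\le(\frac43-\epsilon)d^2\ln^2d$, then w.h.p. $Z$ hides some feature.
2. If $n\ge(\frac43+\epsilon)d^2\ln^2d$, then w.h.p. $d/2\le\max_iC_i(Z)\le5d/\epsilon$.

In the range of Part 1, the error term cannot be removed even if $d^2$ is replaced by an arbitrary polynomial. In the range of Part 2, sampling the coalitions costs no additive error, and $d^2$ improves to order $d$.

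### 3.4 Proof of Theorems 4 and 5

The upper bounds follow from one estimate.

**Lemma 6 (Uniform eigenvalue bound).** If $N/d^2\to\infty$, then w.o.p. $\lambda_i(T)\ge(1-o(1))/|T|-u_i/N$ for all $i$ and all $T\ni i$.

For the lower bounds we work in the range

$$d^{1+\epsilon}/(3L)\le N\le d^2L.\tag{3}$$

Call $S_j$ *thin* if $\min(|S_j|,d-|S_j|)\le L^4$, and *thick* otherwise. For a fixed $i$, define vectors $y,z,g$ by

$$y=Qe_i=\frac{Pe_i}{N}+\frac z{N^{3/2}},\qquad g_l=-\frac1{\sqrt N}\sum_{j\text{ thick}}a_{j,i}\Big(\mathbb 1[l\in S_j]-\frac{|S_j\setminus\{i\}|}{d-1}\Big)\quad(l\ne i),$$

and $g_i=0$. The coordinates of each vector sum to zero.

**Lemma 7 (Gaussian profile).** Under (3), the following hold w.o.p.

1. $\|z-g\|=\tilde O(d/\sqrt N)$ and $\max_l|g_l|\le L$.
2. For some $\sigma^2\in[1/10,1]$, the empirical distributions of the coordinates of $g$ and of $z$ are within Kolmogorov distance $O(d^{-\epsilon/4})$ of $\mathcal N(0,\sigma^2)$.

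For a large set $W$, the following quantity serves as a prediction of $\sqrt N\lambda_i(W\cup\{i\})$:

$$\Lambda_i(W)=\sqrt N\Big(\frac1{|W|}-(Qu)_i\Big)+\frac1{|W|}\sum_{l\in W}g_l.$$

Put $\kappa=\epsilon/100$ and $\delta=\exp(-d^{3\kappa})$. The next lemma is the core of the paper.

**Lemma 8 (A sign change forces a tiny eigenvalue).** Assume (3), and fix $i$ and a constant $\tau>0$. Let $W^+,W^-\subseteq[d]$ have size at least $\tau d$ and be determined by the thick coalitions. Then w.o.p. the following implication holds: if $\Lambda_i(W^+)\ge\tau$ and $\Lambda_i(W^-)\le-\tau$, then $|\lambda_i(T)|\le2\delta$ for some $T\ni i$.

By Lemma 3, its conclusion implies that $Z$ hides Feature $i$.

**Proof of Theorems 4 and 5 (Sketch; full proof in Appendix A.4).** If $N\ll d^2$, the features with the largest and the smallest $g_l$ give the sign change. For larger $N$, we need a feature whose shift $(Qu)_i\approx u_i/N$ cancels $1/|W|\approx1/d$. Each $u_i$ has variance about $N/3$, so the largest shift is about $\sqrt{2L/(3N)}$. This equals $1/d$ at $N=\frac23d^2L$, that is, at $n\approx\frac43d^2L^2$. Beyond that point, Lemma 6 applies. ∎

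## 4 Redrawn Coalitions and Finite Data Matrices

The hiding model depends on $Z$. The next result shows that this is unavoidable, and it suggests a remedy.

**Proposition 9 (Redrawing coalitions restores soundness).** If $n\ge Cd\ln^2d$ for a sufficiently large absolute constant $C$, then $\mathrm{loss}_i(f)\le2d\;\mathbb E_Z\overline{\mathcal K}{}^Z_i(f)$ for all $\mu$, $f$ and $i$.

The expectation on the right is the aggregate value obtained when every input receives its own coalitions. The proof is in Appendix B.

Algorithm 1 of Bhattacharjee et al. simulates $\mu^*$ by permuting the columns of a data matrix with $n$ rows, and it pairs each of its $n$ coalitions with one row. This step meets a separate quadratic obstacle, even for a model fixed in advance.

**Proposition 10 (Column permutation needs nearly $d^2$ rows).** There are $\mu$ and $f$ such that $x_1$ is a fair bit, $f(x)=x_1$ almost surely under both $\mu$ and $\mu^*$, and that algorithm returns exactly $0$ w.h.p. whenever $2\le n\le d^2/(9L)$.

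**Proof.** Under $\mu$, let $x_2=\dots=x_d$ be uniform on $[0,1]$ and independent of $x_1$. Set $f(x)=\mathbb 1[x_1=1]$ if $x_2,\dots,x_d$ are all equal or all distinct, and $f(x)=0$ otherwise.

The algorithm evaluates $f$ at no more than $2n^2$ points. The coordinates of each point come from independent uniform rows of the original matrix. By the birthday bound, some evaluation is nonzero with probability at most $2n^2\big(e^{-(d-1)(d-2)/(2n)}+n^{2-d}\big)=o(1)$. ∎

## 5 Technical Toolbox: Arithmetic Structure of the Regression

Walking from $W^+$ to $W^-$ one feature at a time yields an eigenvalue of size $\tilde O(1/N)$. To get below every polynomial scale, we must rule out that the eigenvalues cluster near a lattice that misses zero. Put $\theta_0=Nd^{2\kappa}$ and $\Theta=\delta^{-3}$.

**Lemma 11 (The inverse has no lattice structure).** Under (3), w.o.p., for every $\theta\in[\theta_0,\Theta]$, more than $d/L^2$ coordinates satisfy $\|\theta y_l\|_{\mathbb T}\ge d^{2\kappa}/(8\sqrt N)$.

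**Proof of Lemma 11 (Sketch; full proof in Appendix C.1).** Consider roughly the first frequency $\theta$ at which $\theta y$ is nearly integral. Since lower frequencies are not, a few coalitions contribute a sum that is smooth at the relevant scale. A volume count then makes near-integrality exponentially unlikely. ∎

**Proof of Lemma 8 (Sketch; full proof in Appendix C.2).** Complementing a coalition leaves $A$, and hence $y$, unchanged. Given $y$, each choice between $\{l\}$ and $[d]\setminus\{l\}$ is therefore a fair coin. By Lemma 11, these coins suppress the Fourier transform of a suitable eigenvalue distribution on $[\theta_0,\Theta]$. At resolution $\delta$, the density of this distribution is then nearly analytic, so it can vanish only on a tiny set. Further coins shift that set away from zero. ∎

## 6 Discussion

With shared random coalitions, KernelSHAP becomes sound only once its sampling noise falls below $1/d$, the smallest positive eigenvalue of exact SHAP. The cause is the random design. For the $d$ leave-one-out coalitions, (2) gives $\lambda_i(T)=1-(|T|-1)/d\ge1/d$ for $T\ni i$, so that design is sound with factor $d$.

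Our theorems are asymptotic and worst-case over models, and the exponent $\epsilon/40$ is not optimized. They concern independent sampling from $\Pi$. Paired sampling removes the coins used in Lemma 8, and we leave its threshold open.

## Appendix A. Proofs from Section 3

The published results (T1)–(T7) are stated in Appendix D. We use the scalar Chernoff and Bernstein bounds freely, including for sampling without replacement.

### A.1 Basic estimates

From (1), for any function $h$ and any $l\notin T\ne\emptyset$,

$$n\,\mathbb E[t_1(1-t_1)h(t_1)]=\frac Nd\sum_{s=1}^{d-1}h(s/d),\qquad n\,\Pi(T\subseteq S,\ l\notin S)=\frac N{|T|}.\tag{4}$$

Together with symmetry, this gives $\mathbb EA=NP$, $\mathbb Eb(T)=NP\mathbf 1_T/|T|$, $\mathbb Eu=0$ and $\mathbb Eu_i^2\le N/3$.

Let $|h(S)|\le1$ for all $S$. By (T1), with probability at least $1-e^{-x}$,

$$\Big\|\sum_j\big(h(S_j)a_j-\mathbb E[h(S_j)a_j]\big)\Big\|\le C\big(\sqrt{Nd}+\sqrt{Nx}+x\sqrt d\big).\tag{5}$$

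Put $\Gamma=A-NP$ and suppose $N\ge d^{1+\epsilon}/(3L)$. By (T2), w.o.p. $\|\Gamma\|\le L\sqrt{Nd}$. Hence the eigenvalues of $A$ on $\mathbf 1^\perp$ are $(1+o(1))N$, and $Q-P/N=-Q\Gamma/N$. By (5) with $x=L^2$, w.o.p. $\|u\|$ and $\|\Gamma e_i\|$ are $O(\sqrt{Nd})$. Since $z=-\sqrt NQ\Gamma e_i$, we obtain

$$\|z\|=O(\sqrt d),\qquad\|z+\Gamma e_i/\sqrt N\|=\tilde O(d/\sqrt N),\qquad\|Qu-u/N\|=\tilde O(d/N).\tag{6}$$

Call $S_j$ *balanced* if $1/4\le t_j\le3/4$. Under (3), Chernoff bounds give the following w.o.p.

- **(E1)** Each feature lies on the smaller side of $\tilde O(N/d)$ thin coalitions.
- **(E2)** For each $l$, the number $n_l$ of coalitions equal to $\{l\}$ or $[d]\setminus\{l\}$ is at least $N/d$. Its mean is $2N/(d-1)$.
- **(E3)** At least $N$ coalitions are balanced. Their mean number is at least $(2-o(1))N$.

### A.2 Proof of Lemma 6

Write $k=|T|$ and $b=b(T)$. By (2),

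$$\lambda_i(T)=\frac1d+\frac{b_i-u_i}N+N^{-3/2}\langle z,b-u\rangle.$$

Apply (5) with $x=d$ and take a union bound over $T$. Then w.o.p. $\|b-u\|\le N/\sqrt k+O(\sqrt{Nd})$ for all $T$. By (6), the last term is $O\big(\sqrt{d/(Nk)}+d/N\big)=o(1/k)$.

For $i\in T$, the sum $b_i=\sum_j(1-t_j)\mathbb 1[T\subseteq S_j]$ has nonnegative terms and mean $N(1/k-1/d)$. Since $\Pr(T\subseteq S_j\mid t_j)\le t_j^k$, identity (4) bounds the sum of their second moments by

$$\frac Nd\sum_{s=1}^{d-1}(1-s/d)(s/d)^{k-1}=O(N/k^2).$$

By (T3), $b_i\ge\mathbb Eb_i-C\sqrt{Nd}/k$ except with probability $e^{-d}$. This deviation is $o(N/k)$. A union bound over $i$ and $T$ finishes the proof. ∎

### A.3 Proof of Lemma 7

Let $A_{\rm thin}$ be the contribution of the thin coalitions to $A$. It equals $PBP$, where $B$ is the sum of $\mathbf 1_R\mathbf 1_R^\top$ over their smaller sides $R$. By (E1), the row sums of $B$ are $\tilde O(N/d)$, so $\|A_{\rm thin}\|=\tilde O(N/d)$.

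Let $P'$ project orthogonally onto $\{e_i,\mathbf 1\}^\perp$. Then $\sqrt Ng=-P'(\Gamma-A_{\rm thin})e_i$. The vector $(I-P')\Gamma e_i$ is a multiple of $Pe_i$. Its norm is at most $2|\Gamma_{ii}|$, which is $\tilde O(\sqrt N)$ w.o.p. by Bernstein's inequality. Thus $\|g+\Gamma e_i/\sqrt N\|=\tilde O(1)$. Since $d/\sqrt N\ge L^{-1/2}$, the bound on $\|z-g\|$ follows from (6).

Now condition on all sizes $|S_j|$ and all indicators $\mathbb 1[i\in S_j]$. Each $g_l$ with $l\ne i$ is a sum of independent centered terms bounded by $N^{-1/2}$. Writing $t_j'=|S_j\setminus\{i\}|/(d-1)$, its variance is

$$\sigma^2=\frac1N\sum_{j\text{ thick}}a_{j,i}^2\,t_j'(1-t_j').$$

By (4), $\mathbb E\sigma^2=1/6+o(1)$, so $\sigma^2\in[1/10,1]$ w.o.p. Bernstein's inequality gives $\max_l|g_l|\le L$ w.o.p.

The vector $(g_l)_{l\ne i}$ is a sum of independent, uniformly permuted vectors. Apply (T4) and (T5) at $d$ equally spaced quantiles of $\mathcal N(0,\sigma^2)$. This gives Kolmogorov distance $\tilde O(d^{-1/2})$ for $g$ w.o.p. By Part 1, only a fraction $\tilde O(d^{-\epsilon/2})$ of the coordinates have $|z_l-g_l|>d^{-\epsilon/4}$. The claim for $z$ follows. ∎

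For later use, (3), (6) and Lemma 7 imply that w.o.p.

$$\max_{l\ne i}|y_l|=\tilde O(d/N^2),\qquad\sum_{l\ne i}|y_l|=\tilde O(dN^{-3/2}).\tag{7}$$

### A.4 Proof of Theorems 4 and 5

**Upper bounds.** In Theorem 4, Chebyshev's inequality gives $u_i/N=o(1/d)$ w.h.p. Lemmas 3 and 6 then give the claim.

In Theorem 5, $N\ge(\frac23+\frac\epsilon2-o(1))d^2L$. By Bernstein's inequality,

$$\Pr\big(u_i>(1-\epsilon/4)N/d\big)\le d^{-(1-o(1))(1-\epsilon/4)^2(1+3\epsilon/4)}=o(1/d).$$

So w.h.p. $\lambda_i(T)\ge\epsilon/(5d)$ for all $i$ and $T\ni i$, and $C_i(Z)\le5d/\epsilon$. The positive numbers $\lambda_i([d])$ sum to $1$. Hence one of them is at most $1/d$, and Lemma 3 gives $C_i(Z)\ge d/2$ for that feature.

**Lower bound in Theorem 4.** Here $N=o(d^2)$. Fix $K>0$. Since $\|Qu\|^2=O(d/N)$ w.o.p., symmetry gives $\Pr(\sqrt N|(Qu)_i|>K)\le C/K^2+o(1)$.

Let $W^\pm$ consist of the $\lceil\tau d\rceil$ features with the largest $\pm g_l$. If $\tau=\tau(K)\le1$ is small enough, Lemma 7 shows that w.o.p. all of them have $\pm g_l\ge K+2$. Also $\sqrt N/|W^\pm|=o(1)$. Thus $\pm\Lambda_i(W^\pm)\ge1$, except with probability $C/K^2+o(1)$. Apply Lemma 8 and let $K\to\infty$.

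**Lower bound in Theorem 5.** Let $\rho=\rho(\epsilon)>0$ be a small constant and put $k=d-\lfloor\rho d\rfloor$. For each $i$, let $W^\pm$ consist of the $k$ features with the largest $\pm g_l$. By Lemma 7, w.o.p. all omitted features have $\pm g_l\le-1$. Since $g$ sums to zero, $\pm\frac1k\sum_{l\in W^\pm}g_l\ge\rho$.

By a union bound, Lemma 8 applies with $\tau=\rho/2$ to all $i$ at once. It therefore suffices to find one $i$ with

$$\sqrt N\,|(Qu)_i-1/k|\le\rho/2.\tag{8}$$

Condition on the sizes. Each $u_i$ is a sum of independent centered terms bounded by $1$. Its variance is $v=\sum_jt_j^3(1-t_j)$, which is $(1+o(1))N/3$ w.h.p. Put $x=N/(k\sqrt v)$. Since $H\ge L$, we have $3N/d^2\le(2-3\epsilon/2)L$. For small $\rho$, this gives $x^2\le(2-\epsilon)L$.

Let $\Psi$ be the standard Gaussian tail function and let $x'\in\{x,x+\rho/4\}$. By (T4), the number of $i$ with $u_i>x'\sqrt v$ has mean $(1+o(1))d\,\Psi(x')\ge d^{\epsilon/3}$. By (T5), its variance is at most its mean. Moreover, $\Psi(x+\rho/4)\le(1-c)\Psi(x)$. So w.h.p. at least $cd\,\Psi(x)$ features satisfy

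$$0\le u_i/N-1/k\le\rho/(4\sqrt N).$$

By (6), only $\tilde O(d^2/N)$ features have $|(Qu)_i-u_i/N|>\rho/(4\sqrt N)$. If $N\le d^2$, then $x=O(1)$, so there are $\Omega(d)$ candidates and $\tilde O(d^{1-\epsilon})$ exceptions. If $N>d^2$, there are $\Omega(d^{\epsilon/3})$ candidates and $\tilde O(1)$ exceptions. In both cases some $i$ satisfies (8). ∎

## Appendix B. Proofs from Section 4

**Proof of Proposition 9.** By (T2), the event $\Omega=\{\|\Gamma\|\le N/2\}$ has probability at least $1/2$. It is invariant under permuting the features, so $\mathbb E[Qu\,\mathbb 1_\Omega]=0$. For $i\in T$ and $k=|T|$, symmetry within $T$ gives

$$\mathbb E[\lambda_i(T)\mathbb 1_\Omega]=\frac{\Pr(\Omega)}d+\frac1k\,\mathbb E[\langle P\mathbf 1_T,Qb(T)\rangle\mathbb 1_\Omega].$$

On $\Omega$ we have $\frac2{3N}P\preceq Q\preceq\frac2NP$. Since $\|a_j\|^2\le d-|S_j|$, identity (4) gives

$$\mathbb E\|b(T)-\mathbb Eb(T)\|^2\le\frac{N(d-k)}k=\frac{Nd}{k^2}\|P\mathbf 1_T\|^2.$$

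Split $b(T)$ into its mean and its fluctuation. This yields

$$\mathbb E[\langle P\mathbf 1_T,Qb(T)\rangle\mathbb 1_\Omega]\ge\frac{\|P\mathbf 1_T\|^2}k\Big(\frac13-2\sqrt{d/N}\Big)\ge0.$$

Thus $\mathbb E[\lambda_i(T)\mathbb 1_\Omega]\ge1/(2d)$. Multiply the inequality $\overline{\mathcal K}{}^Z_i(f)\ge\sum_{T\ni i}\lambda_i(T)\,\mathbb Ef_T^2$ from Lemma 3 by $\mathbb 1_\Omega$ and take expectations. ∎

## Appendix C. Proofs from Section 5

### C.1 Proof of Lemma 11

We use the elementary bound

$$|1-p+pe^{2\pi\mathrm ix}|\le\exp(-c\|x\|_{\mathbb T}^2),\qquad1/4\le p\le3/4.\tag{9}$$

**Step 1: Low frequencies.** Let $D=\theta N^{-3/2}$ and suppose $0<D\le d^{9\kappa}$. For $l\ne i$, we have $\theta y_l=D(z_l-\sqrt N/d)$. The set

$$\{x\in[0,1]:\|D(x-\sqrt N/d)\|_{\mathbb T}\ge\min(D,1)/8\}$$

has length at least $1/2$ and consists of at most $D+2$ intervals. Since $9\kappa<\epsilon/4$, Lemma 7 shows that it contains $z_l$ for at least $cd$ indices $l$. This proves the lemma up to $\theta_2=N^{3/2}d^{9\kappa}$.

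Put $\alpha=d^{4\kappa}/\sqrt N$ and $\theta_1=8Nd^{4\kappa}$. Call $\theta$ *resonant* if at most $d/L^2$ coordinates have $\|\theta y_l\|_{\mathbb T}\ge\alpha$. We have also shown that $[\theta_1,\theta_2]$ contains no resonant frequency. It remains to exclude resonance in $[\theta_2,\Theta]$.

**Step 2: From coordinates to coalitions.** Let $\beta=\alpha^2d/L^2\le1$. We claim that w.o.p., for every $\zeta\in\mathbb R^d$,

$$\sum_l\|\zeta_l\|_{\mathbb T}^2\ge\beta\quad\Longrightarrow\quad\sum_{j\text{ balanced}}\|\langle\zeta,\mathbf 1_{S_j}\rangle\|_{\mathbb T}^2\ge cN\beta.\tag{10}$$

Fix $\zeta$ with $\sum_l\|\zeta_l\|_{\mathbb T}^2\ge\beta/2$. Let $S$ contain each feature independently with probability $p\in[1/3,2/3]$. By (9) and $1-\cos2\pi x\le2\pi^2\|x\|_{\mathbb T}^2$, we have $\mathbb E\|\langle\zeta,\mathbf 1_S\rangle\|_{\mathbb T}^2\ge c\beta$. The set $S$ is balanced except with probability $e^{-cd}$.

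By (1), the sum over balanced coalitions therefore has mean at least $cN\beta=cd^{1+8\kappa}/L^2$. A Chernoff bound permits a union bound over the $e^{O(dL)}$ points of a grid of mesh $d^{-5}$ in $[0,1]^d$. Rounding to the grid changes the two sums in (10) by at most $d^{-4}$ and $nd^{-4}$. This proves the claim.

**Step 3: A short witness of resonance.** Assume the w.o.p. events above and those of Appendix A.1. Suppose that $[\theta_2,\Theta]$ contains a resonant frequency. Choose one, $\theta$, that is less than twice their infimum. Then $[\theta_1,\theta/2]$ contains none.

Put $w_j=\langle y,\mathbf 1_{S_j}\rangle=\langle y,a_j\rangle$, so that $\sum_jw_j^2=Q_{ii}\le2/N$. Let $r=\lceil Nd^{-1-4\kappa}\rceil$, and choose a uniform set $J$ of $r$ balanced coalitions.

By (E3) and Markov's inequality, $\sum_{j\in J}w_j^2\le4r/N^2$ with probability at least $1/2$. For each $\vartheta\in[\theta_1,\theta/2]$, claim (10) shows that $\sum_{j\in J}\|\vartheta w_j\|_{\mathbb T}^2$ has mean at least $crN\beta/n\ge cd^{4\kappa}/L^3$. Since $\ln\Theta=3d^{3\kappa}$, a Chernoff bound permits a union bound over a grid of $\vartheta$ with mesh $1/d$. Hence some $J$ satisfies the first bound and has the second sum at least $2d^{3.5\kappa}$ on the whole interval.

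For this $J$, define

$$G=\frac1N\sum_{j\notin J}a_ja_j^\top+\frac{\mathbf 1\mathbf 1^\top}d,\qquad V=\sum_{j\in J}w_j\mathbf 1_{S_j},\qquad Y=\frac\theta NG^{-1}(e_i-V).\tag{11}$$

Since $rd=o(N)$, the spectrum of $G$ lies in $[1/2,2]$. The equation $Ay=Pe_i$ reads $NGy=P(e_i-V)$. As $G\mathbf 1=\mathbf 1$, the vector $Y-\theta y$ is a multiple of $\mathbf 1$.

Round $\theta$ and $w=(w_j)_{j\in J}$ down to multiples of $\Theta^{-2}$. This changes $Y$ and each $\vartheta w_j$ by at most $d^C/\Theta$. After rounding,

$$\theta\in[\theta_2/2,\Theta],\qquad\|w\|\le\frac{3\sqrt r}N,\qquad\sum_{j\in J}\|\vartheta w_j\|_{\mathbb T}^2\ge d^{3.5\kappa}\ \text{ for }\vartheta\in[\theta_1,\theta/2].\tag{12}$$

By resonance, $Y$ lies within $3\alpha\sqrt d$ of $m+\mathbb Z^d$ for some shift $m=m_0\mathbf 1+m'$. Here $m_0$ and the entries of $m'$ belong to $\alpha\mathbb Z\cap[0,1]$, and $m'$ has at most $d/L^2$ nonzero entries. There are $e^{O(d/L)}$ such shifts. Since $r\ln\Theta=O(d^{1-\kappa}L)$, there are only $e^{o(d)}$ possible witnesses $(J,\theta,w,m)$.

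**Step 4: Each witness is unlikely.** Fix a deterministic tuple $(J,\theta,w,m)$ satisfying (12), and define $G,V,Y$ by (11). Condition on the coalitions outside $J$ and on the sizes inside $J$. We need only consider outcomes in which these sizes are balanced and $G$ has spectrum in $[1/2,2]$.

For $j\in J$, replace $S_j$ by a set containing each feature independently with probability $t_j$. Such a set has size $t_jd$ with probability at least $1/(d+1)$. So the replacement costs a factor of at most $(d+1)^r=e^{o(d)}$. The coordinates of $V$ are now independent.

Let $\gamma=N\alpha/\theta$, so that $1/\gamma\le\theta/2$. By (9), (12) and (T6),

$$\sup_x\Pr(|V_l-x|\le\gamma)\le C\gamma\big(\theta_1+\Theta e^{-cd^{3.5\kappa}}\big)\le C\gamma\theta_1.$$

Add independent uniform noise on $[-\gamma,\gamma]$ to every $V_l$. Each coordinate then has density at most $C\theta_1$. The resulting vector $\tilde Y$ is within $2\alpha\sqrt d$ of $Y$ and has density at most $(C\theta_1N/\theta)^d$.

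By Hoeffding's lemma, $V_l-\mathbb EV_l$ is sub-Gaussian with variance proxy $\|w\|^2/4$. Thus $\mathbb E\exp\big((V_l-\mathbb EV_l)^2/\|w\|^2\big)\le\sqrt2$. It follows that $\|V-\mathbb EV\|^2\le2d\|w\|^2$, except with probability $e^{-d}$. In that case $\|Y-\mathbb EY\|\le R\sqrt d$, where $R=9\theta\sqrt r/N^2$.

At most $(C(1+R))^d$ points of $m+\mathbb Z^d$ lie within $(R+1)\sqrt d$ of $\mathbb EY$. The witness requires $\tilde Y$ to lie within $5\alpha\sqrt d$ of one of them. A ball of that radius has volume at most $(C\alpha)^d$. Since $\alpha\theta_1=8\sqrt Nd^{8\kappa}$, the probability is at most

$$e^{-d}+\Big(C(1+R)\frac{\alpha\theta_1N}\theta\Big)^d\le e^{-d}+\big(Cd^{-\kappa}+Cd^{8\kappa-1/2}\big)^d\le2e^{-d}.$$

A union bound over the witnesses completes the proof. ∎

### C.2 Proof of Lemma 8

Choose disjoint sets $F,F'\subseteq[d]\setminus\{i\}$ of size $\lfloor d/L\rfloor$, uniformly and independently of $Z$. By a fixed rule, choose a path $W^+=W_0,\dots,W_d=W^-$ in which consecutive sets differ in at most one feature. For $\xi\subseteq F$, put

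$$T_{s,\xi}=(W_s\setminus F)\cup\xi\cup F'\cup\{i\}.$$

Let $\nu$ be the distribution of $\lambda_i(T_{s,\xi})$ for uniform $s$ and $\xi$. It is a random measure, determined by $Z,F,F'$.

**Step 1: The path has small steps.** A coalition that omits more than $L^4$ features contains $F'$ with probability at most $e^{-L^3/2}$. So w.o.p. none does, and (2) gives, for all $T=T_{s,\xi}$,

$$\lambda_i(T)=\frac1d-(Qu)_i-\sum_{l\notin T}y_lM_l(T),\qquad M_l(T)=\#\{j:|S_j^c|\le L^4,\ T\subseteq S_j,\ l\notin S_j\}.$$

By (E1), changing one feature of $T$ changes the counts $M_l$ by $\tilde O(N/d)$ in total. By (7), consecutive eigenvalues along the path differ by at most $\Delta:=L^C/N$.

**Step 2: The path crosses zero.** Condition on $F,F'$, on which coalitions are thick, and on their values. The thin coalitions are independent draws from $\Pi(\cdot\mid\text{thin})$. W.o.p. their number is $1+\tilde O(N^{-1/2})$ times its mean.

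Fix $\xi$ and an endpoint $T\in\{T_{0,\xi},T_{d,\xi}\}$. Its size $k$ is at least $\tau d/2$. For $l\notin T$, identity (4) shows that $M_l(T)$ is binomial with mean $(1+\tilde O(N^{-1/2}))N/k$. So w.o.p. $M_l(T)=N/k+\tilde O(\sqrt{N/d})$ for all such $l$. Using (7) and $\sum_ly_l=0$, we get

$$\sqrt N\lambda_i(T)=\sqrt N\Big(\frac1k-(Qu)_i\Big)+\frac1k\sum_{l\in T}z_l+\tilde O\big(\sqrt{d/N}\big)=\Lambda_i(W^\pm)+o(1).$$

The last equality uses $|T\triangle W^\pm|=O(d/L)$, $\sqrt N\le d\sqrt L$, $\|z\|=O(\sqrt d)$ and $\|z-g\|=o(\sqrt d)$.

By Markov's inequality, w.o.p. both endpoint estimates hold for at least half of all $\xi$. For each such $\xi$, the assumed sign change and Step 1 give an $s$ with $|\lambda_i(T_{s,\xi})|\le\Delta$. Thus $\nu([-\Delta,\Delta])\ge1/(4d)$. It remains to show that the event

$$\mathcal B=\big\{\nu([-\Delta,\Delta])\ge1/(4d)\ \text{ and }\ \nu([-2\delta,2\delta])=0\big\}$$

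has probability $d^{-\omega(1)}$.

**Step 3: Fourier decay.** We now use a new conditioning. Reveal $F,F'$ and all coalitions, except that for $l\in F\cup F'$ we do not distinguish $\{l\}$ from $[d]\setminus\{l\}$. This determines $y$, the numbers $n_l$ and the path. Let $B_l$ count the coalitions equal to $[d]\setminus\{l\}$. For $l\in F\cup F'$, these are independent $\mathrm{Bin}(n_l,1/2)$ variables.

In (2), the coalition $\{l\}$ contributes $-y_l/d$. Its complement contributes $y_l\mathbb 1[l\in T]-y_l/d$. Therefore

$$\lambda_i(T_{s,\xi})=\lambda'(s,\xi)+\sum_{l\in\xi}y_lB_l+X,\qquad X=\sum_{l\in F'}y_lB_l,$$

where $\lambda'$ is fixed by the conditioning. So $\nu$ is the translate by $X$ of a random measure $\nu_0$ that is independent of $X$.

Apply Lemma 11 and a Chernoff bound for the choice of $F,F'$, on a grid of frequencies with mesh $d^{-2}$. W.o.p., for every $\theta\in[\theta_0,\Theta]$, each of $F$ and $F'$ contains at least $d/L^4$ indices with $\|\theta y_l\|_{\mathbb T}\ge d^{2\kappa}/(16\sqrt N)$. This event and (E2) are determined by what we revealed, so we may assume both.

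Each such index satisfies $|\cos\pi\theta y_l|^{n_l}\le\exp(-cd^{4\kappa-1})$. The symmetric difference of two independent copies of $\xi$ is a uniform subset of $F$. Hence, for $\theta_0\le|\theta|\le\Theta$,

$$\mathbb E|\hat\nu_0(\theta)|^2\le\prod_{l\in F}\frac{1+|\cos\pi\theta y_l|^{n_l}}2\le e^{-d^{3.5\kappa}},\qquad|\mathbb Ee^{2\pi\mathrm i\theta X}|\le e^{-d^{3.5\kappa}}.\tag{13}$$

Let $\varphi$ be the triangular density on $[-\delta,\delta]$. Its transform is $\hat\varphi(\theta)=\big(\frac{\sin\pi\delta\theta}{\pi\delta\theta}\big)^2$, so $\int_{|\theta|>\Theta}\hat\varphi\le\delta$. Define

$$q=\varphi*\nu_0,\qquad q_0(x)=\int_{-\theta_0}^{\theta_0}\hat\varphi(\theta)\hat\nu_0(\theta)e^{-2\pi\mathrm i\theta x}\,d\theta.$$

By (13), Fourier inversion and Markov's inequality, $\sup_x|q(x)-q_0(x)|\le2\delta$ with probability at least $1-\delta$. Fix such a $\nu_0$. If $U\sim\varphi$ is independent of everything else, then (13) also shows that $X+U$ has density at most $2\theta_0+1$.

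**Step 4: The gaps have tiny measure.** On $\mathcal B$, the point $-X-U$ lies in

$$\mathcal E=\big\{x:q(x)=0,\ \nu_0([x-2\Delta,x+2\Delta])\ge1/(4d)\big\}.$$

Partition $\mathbb R$ into intervals of length $\Delta$. For each one that meets $\mathcal E$, let $I$ be the concentric interval of length $7\Delta$. Then $\int_Iq\ge1/(4d)$, so there are at most $28d$ such intervals. Each contains a point $x_0$ with $q(x_0)\ge1/(28d\Delta)\ge2$, and hence $|q_0(x_0)|\ge1$.

The function $h(\zeta)=q_0(x_0+7\Delta\zeta)$ is entire. On $|\zeta|\le4$ it is bounded by $M=2\theta_0e^{56\pi\theta_0\Delta}$, and $\ln M=\tilde O(d^{2\kappa})$. Since $|q_0|\le2\delta$ on $\mathcal E$, inequality (T7) gives

$$|\mathcal E\cap I|\le C\Delta\,(2\delta)^{1/\log_2M}\le\exp(-d^{\kappa/2}).$$

The set $\mathcal E$ is independent of $X+U$. The conditional probability of $\mathcal B$ is therefore at most

$$\delta+28d\,(2\theta_0+1)\exp(-d^{\kappa/2})=d^{-\omega(1)}.\qquad∎$$

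## Appendix D. Theorems from Probability and Analysis

In (T1)–(T4), the $X_j$ are independent.

**(T1) Vector Bernstein inequality** (a consequence of Bousquet, 2002). Let the $X_j$ be centered vectors with $\|X_j\|\le B$, and put $\Sigma=\sum_j\mathbb EX_jX_j^\top$. With probability at least $1-e^{-x}$, $\|\sum_jX_j\|\le C(\sqrt{\operatorname{tr}\Sigma}+\sqrt{\|\Sigma\|x}+Bx)$.

**(T2) Matrix Bernstein inequality** (Tropp, 2012). Let the $X_j$ be centered symmetric $d\times d$ matrices with $\|X_j\|\le B$ and $\|\sum_j\mathbb EX_j^2\|\le v$. Then $\Pr(\|\sum_jX_j\|\ge x)\le2d\exp\big(-x^2/(2v+2Bx/3)\big)$. We use $B=d$ and $v=Nd$.

**(T3) Lower tails** (Maurer, 2003). If $X_j\ge0$, then $\Pr\big(\sum_j(\mathbb EX_j-X_j)\ge x\big)\le\exp\big(-x^2/(2\sum_j\mathbb EX_j^2)\big)$.

**(T4) Normal approximation** (Berry–Esseen; Feller, 1943). Let the $X_j$ be centered with $|X_j|\le1$ and total variance $v\to\infty$. Then $\Pr(\sum_jX_j>x\sqrt v)=\Psi(x)+O(v^{-1/2})$ uniformly in $x$. For $0\le x=o(v^{1/6})$, this probability is $(1+o(1))\Psi(x)$.

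**(T5) Negative association** (Joag-Dev and Proschan, 1983; Dubhashi and Ranjan, 1998). A sum of independent, uniformly permuted deterministic vectors has negatively associated coordinates. The number of coordinates above a fixed level then obeys Hoeffding's inequality, and its variance is at most its mean.

**(T6) Concentration functions** (Esseen, 1966). For a real random variable $X$ and $\gamma>0$, $\sup_x\Pr(|X-x|\le\gamma)\le C\gamma\int_0^{1/\gamma}|\mathbb Ee^{2\pi\mathrm i\vartheta X}|\,d\vartheta$.

**(T7) Remez-type inequality** (Kovrijkine, 2001, Lemma 1). Let $h$ be analytic on $|\zeta|<5$, with $|h(0)|\ge1$ and $|h|\le M$ on $|\zeta|\le4$. Let $I\ni0$ be a real interval of length $1$, and let $E\subseteq I$ have positive measure. Then $\sup_I|h|\le(C/|E|)^{\log_2M}\sup_E|h|$.
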